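\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Plant-Independent Performance of Discrete-Time Explicit Reference Governor for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Explicit reference governor (ERG) enforces constraints without online optimization. This paper determines how much time is lost in exchange, for controllable linear plants with convex state and input constraints, when the pre-stabilizing gain can be designed. Consider a compact $d$-dimensional set of strictly admissible setpoints with relative steady-state margin $\delta$, any of which can be reached from any other within time $T$ by some admissible input. We construct one linear gain and one quadratic Lyapunov function with which a discrete-time ERG, for every sampling period $dt$, satisfies the constraints at all times and settles within $100\,d\,(T+dt)\ln(e/\delta)$. The bound does not otherwise depend on the plant, its order, or the constraints. The factor $d$ improves to $O(\sqrt d)$ if the admissible equilibria are symmetric about a setpoint. For large $d$ and small $\delta$, both bounds are sharp up to absolute constants among governors that use one linear gain and one quadratic Lyapunov function. Under static linear pre-stabilization, a factor of order $\sqrt d$ is unavoidable in the worst case for every governor whose reference can always be held safely, even with online optimization.
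\end{abstract}

\end{frontmatter}

\section{Introduction}
Actuator limits and safety requirements usually determine how fast a plant can be moved between operating points. Model Predictive Control \cite{Rawlings} and Reference/Command Governors \cite{Survey} pursue this speed by solving an optimization problem at every sample. The Explicit Reference Governor (ERG) \cite{GaroneNicotra,Tutorial} uses a closed-form law instead. It moves the reference of a pre-stabilized plant while keeping a Lyapunov function below a threshold.

ERG was developed in continuous time. Momani and Hosseinzadeh \cite{Momani} observed that sampling can destroy its guarantees, and proposed a dynamic gain intended to restore them with the least loss of performance. Their conditions bound the gain from above, so they give no bound on the duration of a maneuver. This leaves two questions: how much slower than the best constrained controller is a discrete-time ERG, and how fast must it be sampled?

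The loss of performance has mostly been assessed on examples; see, e.g., \cite{Preprint,Tutorial,Momani}. ERG design for linear systems is studied in \cite{Linear}. Recent work proves exponential convergence of a periodically triggered ERG for attitude control \cite{Nakano}, and finite-time convergence of an optimization-based governor \cite{Castroviejo}. To the best of our knowledge, no comparison with the minimum time that is uniform over plants is available. One might expect none to exist, since ERG replaces the safe set by an ellipsoid, and ellipsoids approximate convex sets poorly in high dimension.

This paper shows that, for linear plants, the dimension of the state plays no role. Consider a controllable linear plant with convex constraints and a compact $d$-dimensional set of strictly admissible setpoints. Suppose that the setpoints have relative margin $\delta$, that some point of their convex hull has relative margin $\delta_0$, and that any setpoint can be reached from any other within time $T$. We prove that a suitably tuned ERG, updated every $dt$ seconds, has settling time
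\begin{align}\label{eq:main}
t_s\leq100\,\chi\,(T+dt)\ln\frac{e}{\delta},\qquad \chi:=\min\left\{d,\ 2\sqrt{d/\delta_0}\right\}.
\end{align}
For setpoints on a line, $\chi=1$, whatever the numbers of states, inputs, and constraints. Moreover, the reference need only be sampled on the time scale of the whole maneuver. We also show that \eqref{eq:main} is sharp in order for governors with one linear gain and one quadratic Lyapunov function, in the parameter range of Theorem \ref{thm:lower1}.

As in \cite{Momani}, the inner loop runs in continuous time and only the reference is sampled. Unlike \cite{Momani}, we restrict the plant to be linear and treat the pre-stabilizing gain as a design variable. The model is exact, the state is measured, and there are no disturbances.

The main new step is Theorem \ref{thm:design}, which turns arbitrary admissible maneuvers into one contractive admissible ellipsoid. It is a dynamic counterpart of John's theorem \cite{John} and of its refinement for asymmetric bodies \cite{Belloni,Brandenberg}, with the dimension of the setpoint set in place of that of the state. Its proof uses the standard parametrization of feedback by second-moment matrices \cite{Hotz,Boyd}, and volumetric spanners \cite{Hazan,Bhaskara}. Updating the reference along a segment under a Lyapunov test is classical \cite{GilbertKolmanovsky}. Routing through a central point to obtain a logarithmic dependence on the margin is familiar from quasihyperbolic geometry \cite{Gehring}.

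Section \ref{sec:PS} formulates the problem, and Section \ref{sec:TA} constructs and analyzes the governor. Section \ref{sec:ERG} gives the main result and a pseudocode. Section \ref{sec:LB} proves the lower bounds, and Section \ref{sec:C} concludes.

\paragraph*{Notation} The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\operatorname{conv}$ is the convex hull. Time is denoted by $t$, and $v_k$ is the reference applied on $[k\,dt,(k+1)dt)$.

\section{Problem Statement}\label{sec:PS}
Consider the plant
\begin{align}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,
\end{align}
where $(A,B)$ is controllable. The vector $z=(x,u)$ is subject to
\begin{align}\label{eq:con}
c_i(z):=b_i-a_i^\top z\geq0,\qquad i\in\mathcal I.
\end{align}
The index set may be infinite, so the set $\mathcal Z$ defined by \eqref{eq:con} can be any closed convex set. A \emph{trajectory} is a solution $z(\cdot)$ of \eqref{eq:plant} with locally integrable input. It is \emph{admissible} if $z(t)\in\mathcal Z$ almost everywhere.

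The equilibria form the $m$-dimensional space $\ker[A~B]$, which we parametrize by a linear bijection $v\mapsto\bar z_v=(\bar x_v,\bar u_v)$. The steady-state slacks and the steady-state admissible set are
\[
s_i(v)=c_i(\bar z_v),\qquad\mathcal D=\{v\in\mathbb R^m\mid s_i(v)\geq0,\ \forall i\}.
\]
We say that $v\in\mathcal D$ has \emph{margin} $\delta$ if $s_i(v)\geq\delta s_i(w)$ for all $w\in\mathcal D$ and all $i$. That is, each constraint retains a fraction $\delta$ of its largest steady-state slack.

\begin{assumption}\label{as:1}
The set of setpoints $\mathcal S\subset\mathcal D$ is compact and has affine dimension $d\geq1$. There is $\delta\in(0,1)$ such that every $v\in\mathcal S$ has margin $\delta$ and satisfies $\bar z_v\in\operatorname{int}\mathcal Z$.
\end{assumption}

\begin{assumption}\label{as:2}
There is $T>0$ such that, for all $v,w\in\mathcal S$, some admissible trajectory satisfies $x(0)=\bar x_v$ and $x(T)=\bar x_w$.
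\end{assumption}

The trajectories in Assumption \ref{as:2} may come from any controller. In particular, $T$ can be taken arbitrarily close to the worst-case minimum transfer time over $\mathcal S$. Both assumptions pass to $\operatorname{conv}\mathcal S$ by taking convex combinations, so we assume that $\mathcal S$ is convex. We fix a point $o\in\mathcal S$ with margin $\delta_0\in[\delta,1]$, and define $\chi\geq1$ by \eqref{eq:main}. If $\mathcal D$ is symmetric about $o$, then $s_i(w)\leq s_i(w)+s_i(2o-w)=2s_i(o)$ on $\mathcal D$. In that case we can take $\delta_0\geq1/2$, and $\chi\leq2\sqrt{2d}$.

The plant is pre-stabilized by
\begin{align}\label{eq:law}
u=\bar u_v+K(x-\bar x_v),
\end{align}
with Lyapunov function $V(x,v)=\|x-\bar x_v\|_P^2$, where $P\succ0$. Under \eqref{eq:law},
\begin{align}\label{eq:sigma}
|c_i(z)-s_i(v)|\leq\sigma_i\|x-\bar x_v\|_P,\qquad\sigma_i:=\big\|[I~K^\top]a_i\big\|_{P^{-1}}.
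\end{align}
We use the square root of the usual threshold value \cite{Preprint}, capped at one, and the corresponding Dynamic Safety Margin:
\begin{align}\label{eq:gamma}
\gamma(v)=\min\Big\{1,\ \inf_{i:\,\sigma_i>0}\frac{s_i(v)}{\sigma_i}\Big\},\qquad\Delta(x,v)=\gamma(v)-\|x-\bar x_v\|_P.
\end{align}
The function $\gamma$ is concave and nonnegative on $\mathcal D$. By \eqref{eq:sigma}, the constraints hold whenever $v\in\mathcal D$ and $\Delta(x,v)\geq0$.

Given a desired reference $r$, the \emph{settling time} $t_s$ is the least nonnegative time after which
\begin{align}\label{eq:settle}
|c_i(z(t))-s_i(r)|\leq\tfrac12s_i(r),\qquad\forall i.
\end{align}
Theorem \ref{thm:main} also covers every smaller tolerance.

\begin{problem}
Find $K$, $P$, and an explicit discrete-time update of $v$ such that, for every $dt>0$ and every transfer between setpoints in $\mathcal S$: i) constraints \eqref{eq:con} hold at all times; ii) the applied reference reaches $r$ in finitely many updates; and iii) the ratio $t_s/(T+dt)$ is bounded in terms of $d$, $\delta$, and $\delta_0$ only. Determine the best possible order of this bound.
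\end{problem}

\section{Theoretical Analysis}\label{sec:TA}
We first construct $K$ and $P$. Let $F=[A~B]$ and $E=[I~\mathbf 0]$. For a symmetric matrix $G$ of size $n+m$, define
\[
\mathcal L(G)=FGE^\top+EGF^\top+\tfrac1TEGE^\top.
\]
A trajectory that starts at an equilibrium can be regarded as having rested there forever. The next lemma shows that its weighted Gramian then dominates the initial point up to an absolute constant. This is why $n$ does not enter the bounds.

\begin{lemma}\label{lem:gram}
Let $y$ be a continuous trajectory on $\mathbb R$ with $y(t)=\bar z_q$ for $t\leq0$ and $y(t)=0$ for $t\geq2T$. Then the matrix
\[
G[y]=\frac1T\int_{-\infty}^{2T}e^{t/T-2}\,y(t)y(t)^\top\,\mathrm dt
\]
satisfies $\mathcal L(G[y])=0$, $G[y]\succeq e^{-2}\bar z_q\bar z_q^\top$, and $a^\top G[y]a\leq\sup_t(a^\top y(t))^2$ for every $a$.
\end{lemma}

\begin{proof}
With $x=Ey$ we have $\dot x=Fy$. Hence $T\mathcal L(G[y])$ is the integral of the derivative of $e^{t/T-2}xx^\top$, and this matrix vanishes at both limits. The weight $e^{t/T-2}/T$ has mass $e^{-2}$ on $(-\infty,0]$ and total mass one, which gives the other two claims.
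\end{proof}

The second lemma is the exchange argument of \cite[Lemma 3.4]{Bhaskara}, applied at an exact maximizer. We include its proof for completeness.

\begin{lemma}\label{lem:span}
Let $N=2d-1$. There are $r_1,\dots,r_N\in\mathcal S$, not necessarily distinct, such that every $v\in\mathcal S$ can be written as $v-o=\sum_j\xi_j(r_j-o)$ with $\|\xi\|\leq1$.
\end{lemma}

\begin{proof}
Work in the $d$-dimensional span of $\mathcal S-o$. By compactness, we can choose $q_j=r_j-o\in\mathcal S-o$ maximizing $\det M$, where $M=\sum_{j=1}^Nq_jq_j^\top$. The maximum is positive. For $q=v-o$, put $\xi_j=q_j^\top M^{-1}q$, $\tau=q^\top M^{-1}q$, and $\tau_j=q_j^\top M^{-1}q_j$. Then $\sum_j\xi_jq_j=q$, $\|\xi\|^2=\tau$, and $\sum_j\tau_j=d$.

Replacing $q_j$ by $q$ multiplies $\det M$ by $(1-\tau_j)(1+\tau)+\xi_j^2$, which must be at most one. Summing over $j$ gives $(d-1)(1+\tau)+\tau\leq2d-1$, that is, $\tau\leq1$.
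\end{proof}

The following theorem provides the tuning, together with a central reference $v_c$. This reference need not belong to $\mathcal S$ or to its affine hull.

\begin{theorem}\label{thm:design}
Under Assumptions \ref{as:1} and \ref{as:2}, there exist $v_c\in\mathcal D$, $K$, and $P\succ0$ such that, with $R=22\chi$,
\begin{align}
(A+BK)^\top P+P(A+BK)&\preceq-P/T,\label{eq:D1}\\
\sigma_i&\leq s_i(v_c),\quad\forall i\in\mathcal I,\label{eq:D2}\\
\|\bar x_v-\bar x_{v_c}\|_P&\leq R,\quad\forall v\in\mathcal S.\label{eq:D3}
\end{align}
\end{theorem}

\begin{proof}
The constraints bound a maneuver from one side only, whereas an ellipsoid needs two-sided bounds. We obtain these by averaging in time, and then add up the resulting Gramians.

Part I (the central reference). Take $r_1,\dots,r_N$ from Lemma \ref{lem:span}. Let $\phi_j$ be an admissible trajectory on $[0,T]$ from $r_j$ to $o$, and let $\psi_j$ be one from $o$ to $r_j$. Their state increments cancel, so $F\int_0^T(\phi_j+\psi_j)=0$. Thus the mean of the round trip is an equilibrium, and it is admissible by convexity:
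\begin{align}\label{eq:mean}
\frac1{2T}\int_0^T(\phi_j+\psi_j)=\bar z_{\mu_j},\qquad\mu_j\in\mathcal D.
\end{align}
Define
\[
w_j=\frac{o+r_j+2\mu_j}{4}\in\mathcal D,\qquad v_c=\frac1N\sum_{j=1}^Nw_j.
\]
Since $o$ has weight $1/4$ in $v_c$, we have $\bar z_{v_c}\in\operatorname{int}\mathcal Z$. Hence there is $\eta>0$ such that $s_i(v_c)\geq\eta\|a_i\|$ for all $i$.

The numbers $s_i(w_j)$ are nonnegative and sum over $j$ to $Ns_i(v_c)$. Each is therefore at most $Ns_i(v_c)$. Each is also at most $s_i(o)/\delta_0\leq4s_i(v_c)/\delta_0$. Consequently,
\begin{align}\label{eq:L}
\sum_{j=1}^Ns_i(w_j)^2\leq L^2s_i(v_c)^2,\qquad L:=\min\big\{N,\ 2\sqrt{N/\delta_0}\big\}.
\end{align}
Note that $L+1\leq2d$ and $L+1\leq(2\sqrt2+1)\sqrt{d/\delta_0}$, so $L+1\leq2\chi$.

Part II (two-sided bounds). Extend $\phi_j$ by $\bar z_{r_j}$ for $t<0$ and by $\bar z_o$ for $t>T$. Let $\hat\phi_j$ be the admissible trajectory that repeats the round trip ($\psi_j$ followed by $\phi_j$) with period $2T$ on $(-\infty,0]$, and rests at $\bar z_o$ afterwards. Put
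\[
y_j(t)=\frac1T\int_{t-T}^t\phi_j-\bar z_o,\qquad\hat y_j(t)=\frac1{2T}\int_{t-2T}^t\hat\phi_j-\bar z_o.
\]
By linearity and time invariance, these are continuous trajectories. Both vanish for $t\geq2T$. For $t\leq0$, they equal $\bar z_{r_j-o}$ and $\bar z_{\mu_j-o}$, respectively.

We have
\[
-a_i^\top y_j(t)=\frac1T\int_{t-T}^tc_i(\phi_j)-s_i(o).
\]
Since $c_i(\psi_j)\geq0$, \eqref{eq:mean} gives $\frac1T\int_0^Tc_i(\phi_j)\leq2s_i(\mu_j)$. Splitting the window at times $0$ and $T$ shows that the first term on the right lies between $0$ and $s_i(r_j)+2s_i(\mu_j)+s_i(o)=4s_i(w_j)$. The term $s_i(o)$ lies in the same interval. Similarly, the mean of $c_i(\hat\phi_j)$ over any window of length $2T$ lies between $0$ and $s_i(\mu_j)+s_i(o)\leq4s_i(w_j)$. Therefore,
\begin{align}\label{eq:two}
|a_i^\top y_j(t)|\leq4s_i(w_j),\qquad|a_i^\top\hat y_j(t)|\leq4s_i(w_j),\qquad\forall t,i,j.
\end{align}
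Finally, let $y_0=\frac1N\sum_j(\frac14y_j+\frac12\hat y_j)$. This trajectory equals $\bar z_{v_c-o}$ for $t\leq0$ and vanishes for $t\geq2T$. By \eqref{eq:two},
\begin{align}\label{eq:y0}
|a_i^\top y_0(t)|\leq3s_i(v_c),\qquad\forall t,i.
\end{align}

Part III (the gain and the Lyapunov function). By controllability, there is $K_*$ such that $A+BK_*+I/(2T)$ is Hurwitz. Its Lyapunov equation gives $X_*\succ0$ such that $G_*=[I~K_*^\top]^\top X_*[I~K_*^\top]$ satisfies $\mathcal L(G_*)\preceq0$. For $\epsilon>0$, define
\[
G=\begin{bmatrix}X&Y^\top\\Y&U\end{bmatrix}=\frac1{16(L+1)}\Big(G[y_0]+\frac1L\sum_{j=1}^NG[y_j]\Big)+\epsilon G_*.
\]
Then $G\succeq0$, $X\succ0$, and $\mathcal L(G)\preceq0$. Lemma \ref{lem:gram} and \eqref{eq:L}--\eqref{eq:y0} give
\[
a_i^\top Ga_i\leq\Big(\frac{9+16L}{16+16L}+\frac{\epsilon\|G_*\|}{\eta^2}\Big)s_i(v_c)^2.
\]
Fix $\epsilon$ so small that the bracket is at most one, and set $K=YX^{-1}$ and $P=X^{-1}$.

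Since $FGE^\top=(A+BK)X$, multiplying $\mathcal L(G)\preceq0$ by $P$ on both sides gives \eqref{eq:D1}. By the Schur complement, $U\succeq YX^{-1}Y^\top$, so $G\succeq[I~K^\top]^\top X[I~K^\top]$. Hence $\sigma_i^2\leq a_i^\top Ga_i$, which gives \eqref{eq:D2}.

To prove \eqref{eq:D3}, put $p_0=\bar x_{v_c-o}$ and $p_j=\bar x_{r_j-o}$. For $v\in\mathcal S$, Lemma \ref{lem:span} gives $\bar x_v-\bar x_{v_c}=\sum_j\xi_jp_j-p_0$ with $\|\xi\|\leq1$. For any $\zeta\in\mathbb R^n$, the Cauchy--Schwarz inequality and the lower bound in Lemma \ref{lem:gram} yield
\[
\big(\zeta^\top(\bar x_v-\bar x_{v_c})\big)^2\leq(1+L)\Big((\zeta^\top p_0)^2+\frac1L\sum_j(\zeta^\top p_j)^2\Big)\leq16e^2(L+1)^2\,\zeta^\top X\zeta.
\]
Taking $\zeta=P(\bar x_v-\bar x_{v_c})$ gives $\|\bar x_v-\bar x_{v_c}\|_P\leq4e(L+1)\leq8e\chi\leq22\chi$.
\end{proof}

We now define the update. Let $v_c\in\mathcal D$, $K$, $P\succ0$, and $R>0$ satisfy \eqref{eq:D1}--\eqref{eq:D3}. At time $k\,dt$, write $v=v_{k-1}$ and $\Delta=\Delta(x(k\,dt),v)$, and compute
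\begin{align}
w&=\begin{cases}r,&\text{if }\|\bar x_r-\bar x_v\|_P\leq R\gamma(v),\\v_c,&\text{otherwise},\end{cases}\label{eq:w}\\
\Lambda&=\|\bar x_w-\bar x_v\|_P+\gamma(v)-\gamma(w),\label{eq:Lambda}\\
v_k&=v+\lambda(w-v),\qquad\lambda=\begin{cases}1,&\text{if }\Lambda\leq\Delta,\\\Delta/\Lambda,&\text{otherwise}.\end{cases}\label{eq:update}
\end{align}
When $\Delta>0$, this is an Euler step $v_k=v+dt\cdot\kappa\cdot\Delta\cdot(w-v)$ of the form considered in \cite{Momani}, with attraction field $w-v$ and dynamic gain $\kappa=1/(dt\max\{\Lambda,\Delta\})$.

\begin{theorem}\label{thm:safe}
Suppose that $v_{-1}\in\mathcal D$ and $\Delta(x(0),v_{-1})\geq0$. For every $dt>0$ and every sequence of desired references in $\mathcal D$, the update \eqref{eq:w}--\eqref{eq:update} has $\lambda\in[0,1]$ and keeps $v(t)\in\mathcal D$ and $\Delta(x(t),v(t))\geq0$. In particular, constraints \eqref{eq:con} hold for all $t\geq0$.
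\end{theorem}

\begin{proof}
We argue by induction over the samples.

Part I (sampling instants). If $v\in\mathcal D$ and $\Delta\geq0$, then $\lambda\in[0,1]$ and $\lambda\Lambda\leq\Delta$. Thus $v_k\in\mathcal D$. By the triangle inequality and the concavity of $\gamma$,
\[
\|x-\bar x_{v_k}\|_P\leq\gamma(v)-\Delta+\lambda\|\bar x_w-\bar x_v\|_P\leq(1-\lambda)\gamma(v)+\lambda\gamma(w)\leq\gamma(v_k).
\]

Part II (between samples). While $v_k$ is held, \eqref{eq:D1} gives
\begin{align}\label{eq:decay}
\|x(t)-\bar x_{v_k}\|_P\leq e^{-(t-k\,dt)/(2T)}\gamma(v_k).
\end{align}
Hence the safety margin stays nonnegative up to and including the next sampling instant.
\end{proof}

The next theorem bounds the number of updates. Each update changes the distance from the boundary of $\mathcal D$ geometrically, first on the way toward $v_c$ and then on the way toward $r$.

\begin{theorem}\label{thm:conv}
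Let Assumption \ref{as:1} hold, and let $r\in\mathcal S$ be constant. Suppose that $v_{-1}\in\operatorname{conv}(\mathcal S\cup\{v_c\})$ and $\Delta(x(0),v_{-1})\geq0$. Then $v_k=r$ for all $k\geq k^*$, for some integer
\begin{align}\label{eq:kstar}
0\leq k^*\leq2(R+2)\Big(1+\frac{2T}{dt}\Big)\ln\frac e\delta.
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:D2}, $\gamma(v_c)=1$. For $v\in\mathcal S$, we have $s_i(v)\geq\delta s_i(v_c)\geq\delta\sigma_i$, so $\gamma(v)\geq\delta$. All applied references lie in $\operatorname{conv}(\mathcal S\cup\{v_c\})$, and hence satisfy $\gamma(v)\geq\delta$ and $\|\bar x_v-\bar x_{v_c}\|_P\leq R$. By \eqref{eq:decay}, every update with $k\geq1$ has
\begin{align}\label{eq:beta}
\Delta\geq\beta\gamma(v),\qquad\beta:=1-e^{-dt/(2T)}\geq\frac{dt}{2T+dt}.
\end{align}
Only these updates are counted below. Put $\rho=(1-\delta)\beta/(R+1)$.

The set $\mathcal C=\{v\in\mathcal D\mid\|\bar x_r-\bar x_v\|_P\leq R\gamma(v)\}$ is convex and contains both $r$ and $v_c$. Once the reference enters $\mathcal C$, it moves toward $r$ and remains in $\mathcal C$. There are thus at most two phases.

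\noindent$\bullet$ Phase I ($v\notin\mathcal C$). Write $v=v_0+\theta(v_c-v_0)$ with $\theta\in[0,1]$, and put $g=\delta+(1-\delta)\theta\in[\delta,1]$. By concavity, $\gamma(v)\geq g$. Since $\gamma(v)\leq\gamma(v_c)$, we have $\Lambda\leq(1-\theta)R$. If $\lambda<1$, then $\theta$ increases by $\lambda(1-\theta)\geq\beta g/R$. Hence $g$ is multiplied by at least $1+(1-\delta)\beta/R\geq e^\rho$, where we used $\ln(1+y)\geq y/(1+y)$. There are at most $\rho^{-1}\ln(1/\delta)$ such updates. An update with $\lambda=1$ reaches $v_c$ and ends the phase.

\noindent$\bullet$ Phase II ($v\in\mathcal C$). Let $\hat v$ be the first of $v_0,v_1,\dots$ that lies in $\mathcal C$. Write $v=r+\theta(\hat v-r)$, and again put $g=\delta+(1-\delta)\theta$. Concavity and $\gamma(\hat v)\leq1$ give $\gamma(v)\geq\theta\gamma(\hat v)+(1-\theta)\delta\geq g\gamma(\hat v)$. Therefore,
\[
\|\bar x_r-\bar x_v\|_P\leq\theta R\gamma(\hat v)\leq R\,\theta\gamma(v)/g.
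\]
Since $r$ has margin $\delta$, we also have $s_i(v)\leq(1-\theta+\theta/\delta)s_i(r)=(g/\delta)s_i(r)$. As $g\geq\delta$, this gives $\gamma(v)\leq(g/\delta)\gamma(r)$, and so
\[
\gamma(v)-\gamma(r)\leq(1-\delta/g)\gamma(v)\leq\theta\gamma(v)/g.
\]
Adding the two estimates yields $\Lambda\leq(R+1)\theta\gamma(v)/g$. If $\lambda<1$, then $\theta$ decreases by $\lambda\theta\geq\beta g/(R+1)$, so $g$ is multiplied by at most $1-\rho\leq e^{-\rho}$. There are at most $\rho^{-1}\ln(1/\delta)$ such updates. An update with $\lambda=1$ reaches $r$, where the reference stays.

Thus $k^*\leq2+2\rho^{-1}\ln(1/\delta)$. The inequality $\ln(1/\delta)\leq(1-\delta)\ln(e/\delta)$ and \eqref{eq:beta} give \eqref{eq:kstar}.
\end{proof}

\begin{remark}
It is essential that $T$ covers both directions of a transfer. For $\dot x=u$ with $-\epsilon\leq u\leq1$, the transfer from $0$ to $1$ can be made in unit time. However, a level set of $V$ is symmetric about its equilibrium, so $|u|\leq\epsilon$ on every admissible level set under \eqref{eq:law}.
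\end{remark}

\section{Discrete-Time ERG}\label{sec:ERG}
Combining the tuning with the update gives the main result.

\begin{theorem}\label{thm:main}
Consider the controllable plant \eqref{eq:plant} with constraints \eqref{eq:con}, under Assumptions \ref{as:1} and \ref{as:2}. Take $v_c$, $K$, $P$, and $R$ from Theorem \ref{thm:design}, and apply \eqref{eq:law} with the update \eqref{eq:w}--\eqref{eq:update}. Let $v_{-1},r\in\mathcal S$ and $x(0)=\bar x_{v_{-1}}$. Then, for every $dt>0$:
\begin{itemize}
\item constraints \eqref{eq:con} hold for all $t\geq0$;
\item $v(t)=r$ for all $t\geq t^*$, for some $t^*\leq48\chi(2T+dt)\ln(e/\delta)$;
\item for $t\geq t^*$ and all $i$,
\[
\|x(t)-\bar x_r\|_P\leq e^{-(t-t^*)/(2T)},\qquad|c_i(z(t))-s_i(r)|\leq e^{-(t-t^*)/(2T)}s_i(r).
\]
\end{itemize}
In particular, $t_s\leq100\chi(T+dt)\ln(e/\delta)$. If $r$ is switched to another point of $\mathcal S$ at any sampling instant, the same bounds hold with time counted from that instant.
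\end{theorem}

\begin{proof}
The first two claims follow from Theorems \ref{thm:safe} and \ref{thm:conv}, with $t^*=k^*dt$ and $R+2\leq24\chi$. The third follows from \eqref{eq:decay} and \eqref{eq:sigma}. It gives $t_s\leq t^*+2T\ln2$, and hence the bound on $t_s$. The hypotheses of Theorem \ref{thm:conv} hold again at every sampling instant, which proves the last claim.
\end{proof}

\subsection{Features of the Discrete-Time ERG}
Algorithm \ref{alg} lists the online computations. If $\mathcal I$ is finite, they take $O(n^2+nm+m|\mathcal I|)$ operations per sample and involve no prediction or iteration. If $\mathcal I$ is infinite, the infimum in \eqref{eq:gamma} must also be evaluated.

\begin{algorithm}[t]
\caption{One Update of the Discrete-Time ERG}\label{alg}
\textbf{Input}: state $x$, previous reference $v$, desired reference $r$, and stored $v_c$, $P$, $R$, $\sigma_i$
\begin{algorithmic}[1]
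\STATE $\Delta\gets\gamma(v)-\|x-\bar x_v\|_P$
\STATE $w\gets r$ if $\|\bar x_r-\bar x_v\|_P\leq R\gamma(v)$; otherwise $w\gets v_c$
\STATE $\Lambda\gets\|\bar x_w-\bar x_v\|_P+\gamma(v)-\gamma(w)$
\STATE $\lambda\gets1$ if $\Lambda\leq\Delta$; otherwise $\lambda\gets\Delta/\Lambda$
\RETURN $v+\lambda(w-v)$
\end{algorithmic}
\end{algorithm}

Neither the tuning nor the algorithm depends on $dt$. With $dt=T$, a transfer needs at most $145\chi\ln(e/\delta)$ changes of the reference, however fast or lightly damped the open-loop modes are. The bound \eqref{eq:main} is then only twice its limit as $dt\to0$.

A tuning can also be found without computing any maneuver. Let $\mathcal I$ be finite and let $\mathcal S$ be a polytope. For fixed $v_c$ and $T$, conditions \eqref{eq:D1}--\eqref{eq:D3} are the linear matrix inequalities
\begin{gather*}
AX+BY+(AX+BY)^\top+X/T\preceq0,\qquad X\succ0,\\
\begin{bmatrix}s_i(v_c)^2&a_i^\top[X~Y^\top]^\top\\ [X~Y^\top]a_i&X\end{bmatrix}\succeq0,\qquad
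\begin{bmatrix}R^2&\bar x_{v-v_c}^\top\\\bar x_{v-v_c}&X\end{bmatrix}\succeq0
\end{gather*}
in $X=P^{-1}$, $Y=KX$, and $R^2$, where $v$ ranges over the vertices of $\mathcal S$. They are feasible with $v_c=o$ and $R=44\chi/\delta_0$. To see this, divide the matrix $P$ of Theorem \ref{thm:design} by $\delta_0^2$, and use the margin of $o$ and the triangle inequality. Thus, given $T$, one semidefinite program attains \eqref{eq:main} up to a factor $2/\delta_0$. This factor is at most four in the symmetric case.

\section{Worst-Case Examples}\label{sec:LB}
This section proves lower bounds on two families of plants. The first shows that \eqref{eq:main} is sharp in order. The second shows that the factor $\sqrt d$ persists when the governor optimizes online.

\subsection{Controlling a Bank of Oscillators}
Let $\nu,l\geq1$ be integers with $\chi_0:=\nu\sqrt l\geq3$, and let $d=\nu l$. Let $\Pi\subset\mathbb R^d$ be a product of $l$ simplices of dimension $\nu$. Denote their barycentric coordinates by $\omega_{hj}$, where $h=1,\dots,l$ and $j=0,\dots,\nu$. These are affine functions with $\sum_j\omega_{hj}=1$. Consider
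\begin{align}\label{eq:osc}
\ddot p=u-p,\qquad\omega_{hj}(p)\geq0,\quad\omega_{hj}(u)\geq0,\quad\forall h,j,
\end{align}
with state $x=(p,\dot p)$. The equilibria are $p=u=v$, and $\mathcal D=\Pi$. For $0<\delta\leq1/(16\nu^2)$, let $\mathcal S=\{v\mid\omega_{hj}(v)\geq\delta,\ \forall h,j\}$.

Assumption \ref{as:1} holds. The barycenter has margin $\delta_0=1/(\nu+1)$, which gives $\chi_0\leq\chi\leq2\sqrt2\chi_0$. Assumption \ref{as:2} holds with $T=\pi$: the constant input $(v+w)/2$ moves $p$ from rest at $v$ to rest at $w$ along a segment. This is Smith's posicast maneuver \cite{Smith}.

Call a measurable reference signal \emph{Lyapunov-admissible} if, at every time $t$, the set $\{x'\mid V(x',v(t))\leq V(x(t),v(t))\}$ satisfies the constraints under \eqref{eq:law} with reference $v(t)$. Every ERG based on $V$ produces such signals, whatever its threshold, attraction field, and gain.

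\begin{theorem}\label{thm:lower1}
Consider \eqref{eq:osc} with $\chi_0\geq3$, $\delta\leq1/(16\nu^2)$, and $T=\pi$. Let $K$ and $P\succ0$ satisfy $(A+BK)^\top P+P(A+BK)\preceq0$. There are $v^\circ,r\in\mathcal S$ such that every Lyapunov-admissible signal, starting from rest at $v^\circ$, has
\[
t_s\geq\frac{\chi_0}{18}\ln\frac1\delta.
\]
If the signal is sampled with period $dt$ and $t_s$ is finite, then it changes at least $\frac{\chi_0}{12}\ln(1/\delta)$ times in $[0,t_s]$, and
\begin{align}\label{eq:lower}
t_s\geq\frac1{230}\,\chi\,(T+dt)\ln\frac1\delta.
\end{align}
\end{theorem}

\begin{proof}
Part I (choice of a vertex). Put $\zeta=P^{1/2}(x-\bar x_v)$. Under \eqref{eq:law}, there are constant vectors $f'_{hj}\neq0$ and $f''_{hj}$ such that
\[
\omega_{hj}(p)-\omega_{hj}(v)=\zeta^\top f'_{hj},\qquad\omega_{hj}(u)-\omega_{hj}(v)=\zeta^\top f''_{hj}.
\]
Let $f_{hj}=(f'_{hj},f''_{hj})$, and note that $\sum_jf_{hj}=0$. If the level set through $x$ is admissible, then $\|\zeta\|\|f'_{hj}\|$ and $\|\zeta\|\|f''_{hj}\|$ are both at most $\omega_{hj}(v)$. Hence
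\begin{align}\label{eq:f}
\|\zeta\|\,\|f_{hj}\|\leq\sqrt2\,\omega_{hj}(v).
\end{align}
Independently for each $h$, choose a random index $j_h$ with probability proportional to $\|f_{hj_h}\|$. Set
\[
W=\sum_h\frac{f_{hj_h}}{\|f_{hj_h}\|},\qquad H=\sum_h\sum_{j\neq j_h}\frac{\|f_{hj}\|}{\|f_{hj_h}\|}.
\]
The summands of $W$ are independent unit vectors with mean zero, so $\mathbb E\|W\|\leq\sqrt l$. The $h$th summand of $H$ has mean $\sum_{j=0}^\nu(1-\mathbb P(j_h=j))=\nu$, so $\mathbb EH=\nu l$. Thus $\mathbb E(H-\chi_0\|W\|)\geq0$, and we can fix indices with $H\geq\chi_0\|W\|$.

Define the affine function
\[
\Phi(w)=\sum_h\frac{1-\omega_{hj_h}(w)}{\|f_{hj_h}\|}=\sum_h\sum_{j\neq j_h}\frac{\omega_{hj}(w)}{\|f_{hj_h}\|}.
\]
By the first expression, $\Phi(p)$ and $\Phi(u)$ differ from $\Phi(v)$ by at most $\|\zeta\|\|W\|$. By the second expression and \eqref{eq:f}, $\Phi(v)\geq\|\zeta\|H/\sqrt2$. Therefore, on every admissible level set,
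\begin{align}\label{eq:Phi}
|\Phi(p)-\Phi(v)|\leq\vartheta\Phi(v),\qquad|\Phi(u)-\Phi(v)|\leq\vartheta\Phi(v),\qquad\vartheta:=\sqrt2/\chi_0.
\end{align}
Since $\chi_0\geq3$, we have $\vartheta<1/2$ and $\vartheta/(1-\vartheta)\leq3/\chi_0$.

Choose $r\in\mathcal S$ with $\omega_{hj}(r)=\delta$ for all $h$ and $j\neq j_h$. Choose $v^\circ\in\mathcal S$ with $\omega_{hj_h}(v^\circ)=\delta$ for all $h$. Then
\begin{align}\label{eq:ratio}
\frac{\Phi(v^\circ)}{3\Phi(r)}=\frac{1-\delta}{3\nu\delta}\geq\frac1{4\nu\delta}\geq\delta^{-1/2}\geq4.
\end{align}
Let $y(t)=\Phi(p(t))$, and assume that $t_s$ is finite. By \eqref{eq:settle} and continuity, $y(t_s)\leq\frac32\Phi(r)$. By \eqref{eq:Phi}, $\Phi(v(t_s))\leq3\Phi(r)$.

Part II (time). Fix an instant, and consider the motion obtained by holding the reference from then on. This motion stays in the level set, so \eqref{eq:Phi} persists and $|\ddot y|=|\Phi(u)-\Phi(p)|\leq2\vartheta\Phi(v)$. Over one unit of time, $y$ changes by at most $2\vartheta\Phi(v)$. Taylor's formula then bounds the initial derivative by $3\vartheta\Phi(v)$.

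This derivative depends only on the state at the chosen instant. Hence the actual motion satisfies
\[
|\dot y|\leq3\vartheta\Phi(v)\leq\frac{3\vartheta}{1-\vartheta}\,y\leq\frac9{\chi_0}\,y.
\]
Thus $y(t_s)\geq\Phi(v^\circ)e^{-9t_s/\chi_0}$, and \eqref{eq:ratio} gives the first claim.

Part III (updates). Suppose that the reference changes from $v^-$ to $v^+$. Since $y$ is continuous, \eqref{eq:Phi} gives $(1-\vartheta)\Phi(v^-)\leq y\leq(1+\vartheta)\Phi(v^+)$. Each change therefore divides $\Phi(v)$ by at most
\[
\frac{1+\vartheta}{1-\vartheta}\leq\min\big\{3,\ e^{6/\chi_0}\big\}.
\]
By \eqref{eq:ratio}, the number $J$ of changes in $[0,t_s]$ satisfies $J\geq2$ and $J\geq\frac{\chi_0}{12}\ln(1/\delta)$. Hence $t_s\geq(J-1)dt\geq\frac{\chi_0}{24}\,dt\ln(1/\delta)$. Together with Part II, this gives $(18\pi+24)t_s\geq\chi_0(T+dt)\ln(1/\delta)$. Since $\chi\leq2\sqrt2\chi_0$, \eqref{eq:lower} follows.
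\end{proof}

\begin{remark}
For $l=1$, the set $\mathcal D$ is a simplex and $\chi_0=d$. For $\nu=1$, it is a cube and $\chi_0=\sqrt d$. The other cases show that the dependence of $\chi$ on $\delta_0$ is also sharp in order.
\end{remark}

\subsection{Controlling an Over-Actuated Integrator}
Let $x\in\mathbb R^d$, and let the input have one component for each sign vector $\varepsilon\in\{-1,1\}^d$. Consider
\begin{align}\label{eq:int}
\dot x=Bu=2^{-d}\sum_\varepsilon u_\varepsilon\,\varepsilon,\qquad\|u\|_\infty\leq1,\qquad y^\top x\leq3\ \text{ for all unit vectors }y.
\end{align}
Let $\mathcal S$ correspond to the equilibria $(x,0)$ with $\|x\|\leq1$. Assumption \ref{as:1} holds with $\delta=1/3$.

For a unit vector $y$ and uniformly random $\varepsilon$, we have $\mathbb E(y^\top\varepsilon)^2=1$ and $\mathbb E(y^\top\varepsilon)^4\leq3$. H\"older's inequality gives $\mathbb E|y^\top\varepsilon|\geq1/\sqrt3$. This expectation is the support function of the set of available velocities, which therefore contains the ball of radius $1/\sqrt3$. Hence Assumption \ref{as:2} holds with $T=2\sqrt3$.

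Call a measurable reference signal \emph{safe to hold} if, at every instant, holding its current value forever would satisfy the constraints. Equivalently, $(x,v)$ stays in the maximal output admissible set \cite{GilbertTan}. Standard reference and command governors have this property \cite{Survey}, as do ERGs with trajectory-based safety margins.

\begin{theorem}\label{thm:lower2}
Consider \eqref{eq:int} with $T=2\sqrt3$, under \eqref{eq:law} with any stabilizing gain $K$. There are two setpoints in $\mathcal S$ such that, starting from rest at the first, every signal that is safe to hold needs $t_s\geq\sqrt d\,T/7$ to settle at the second.
\end{theorem}

\begin{proof}
If $v$ is held, the input converges to $\bar u_v$. Thus both $u$ and $\bar u_v$ lie in the unit cube, and $\|K(x-\bar x_v)\|_\infty\leq2$. Since $B\bar u_v=0$, we have $\dot x=BK(x-\bar x_v)$. The matrix $BK$ is Hurwitz, so $Q=K(BK)^{-1}$ is defined and $\|Q\dot x\|_\infty\leq2$.

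Let $Q_\varepsilon$ denote the rows of $Q$. From $BQ=I$,
\[
d=\operatorname{tr}(QB)=2^{-d}\sum_\varepsilon Q_\varepsilon\varepsilon\leq\sqrt d\,\max_\varepsilon\|Q_\varepsilon\|.
\]
If $y$ is the unit vector along a longest row, then $|y^\top\dot x|\leq2/\sqrt d$. Consider the transfer from $x=-y$ to $x=y$. For the constraint $y^\top x\leq3$, condition \eqref{eq:settle} requires $y^\top x\geq0$. Hence $t_s\geq\sqrt d/2\geq\sqrt d\,T/7$.
\end{proof}

For $\delta=1/3$ and $dt\leq T$, Theorem \ref{thm:main} gives $t_s=O(\sqrt d\,T)$ for every plant. At this margin, therefore, no governor that is safe to hold and uses a static linear inner loop has a better worst-case order than the discrete-time ERG.

\section{Conclusion}\label{sec:C}
For controllable linear plants with convex constraints, a discrete-time ERG with a suitably designed linear inner loop settles within a factor $O(\chi\ln(e/\delta))$ of the worst-case minimum transfer time plus the sampling period. The factor depends only on the dimension and the margins of the setpoint set. The examples show that it is sharp in order for governors with one linear gain and one quadratic Lyapunov function, and that online optimization does not remove the factor $\sqrt d$ for governors that are safe to hold under static linear feedback. The construction relies on superposition. Nonlinear plants, prescribed inner loops, and persistent disturbances are not covered.

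\end{document}
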